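\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times, tikz}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A weighted divergence governing the boa constrictor bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $C^2$ family of vector fields on a cylinder with two hyperbolic saddles. Two persistent connections from the first saddle to the second encircle the cylinder, and at one parameter value a third connection leads back. Suppose that the third connection splits with nonzero speed and that the product of the saddle numbers differs from $1$. By a theorem of Medvedev, Mizuhara, and Phillips, exactly one limit cycle is then born on either side of the bifurcation, contractible on one side and noncontractible on the other. We give a short proof that needs neither linearization nor asymptotics of the saddle maps. It rests on the observation that a suitably weighted divergence has the same sign at both saddles.
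\end{abstract}

{A population of coupled oscillators can change its rhythm from swinging back and forth to rotating. In polar coordinates, this change may appear as a bifurcation of a contour formed by two saddles and three connecting orbits. Such contours are usually studied by computing how trajectories pass each saddle and composing the results. For the contour at hand, the computation can be avoided by changing the way area is measured. Unless the effects of the two saddles balance exactly, there is a weight for which both saddles contract area or both expand it. This fact determines the number of nearby limit cycles and their stability.}

\section{Introduction}\label{sec.intro}

In their study of a Kuramoto model with excitable oscillators, Medvedev, Mizuhara, and Phillips \cite{MMP} arrived at the following equations for the modulus and the argument of the order parameter:
\begin{equation}\label{model}
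\begin{split}
\dot\rho&=\rho(1-\rho^2)(\sin\phi+K\rho)-2\delta\rho^2,\\
\dot\phi&=(1+\rho^2)\cos\phi-2(1+\epsilon^2)\rho.
\end{split}
\end{equation}
The invariant circle $\rho=0$ consists of two saddles and two connections. They observed that a third connection forms at a critical coupling strength $K$, where oscillations of the order parameter turn into rotations. They called this the boa constrictor bifurcation. Their main theorem \cite[Theorem~4.1]{MMP} describes it for general families on a cylinder in which the product $\sigma$ of the saddle numbers differs from $1$. We give a simpler proof of that theorem. System \eqref{model} itself has $\sigma=1$, and we return to it in Remark~\ref{rem.critical}.

The theorem belongs to a line of work that starts with the Andronov--Leontovich theorem on separatrix loops \cite{ALGM, Kuz}. Cherkas \cite{Che} showed that $\sigma\neq1$ decides the stability of a polycycle. Reyn \cite{Rey} described the two-parameter unfolding of a monodromic contour with two saddles, and each half of the boa constrictor bifurcation is a slice of his diagram. As the survey \cite{KH} explains, such results are obtained either by smooth linearization near the saddles or by solving a boundary value problem there. The proof in \cite{MMP} takes the first route: it linearizes both saddles and composes five transition maps. Recent work on polycycles relies on estimates or expansions of the saddle maps that are uniform in the parameters and can be differentiated \cite{IKS, Duk, BGS}. In each of these approaches one has to establish, or quote, that a saddle map and its derivative behave like powers.

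Our proof omits this step. We use one cross section and express the derivative of the return map through the integral of the divergence. For a loop of one saddle this is a classical argument (cf.~\cite[\S 29]{ALGM}), which works because trajectories near the loop spend almost all their time near the saddle. With two saddles it breaks down, since the divergence may be positive at one and negative at the other. We repair it by adding to the divergence a multiple of $\frac{d}{dt}\ln H$, where $H=0$ is the invariant circle. This changes the integral over one circuit by a bounded amount, while the right multiple makes the two signs agree.

The ingredients have their own history. Powers of a function vanishing on a curve are standard Dulac functions (see \cite{GG}). The idea of choosing the exponent from linear inequalities on the eigenvalues comes from Hofbauer's average Lyapunov functions \cite{Hof}. Our contribution is to combine these devices so that they give existence, uniqueness, stability, and topological type of the cycle at once.

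Section~\ref{sec.contour} describes the contour and introduces the weight. The theorem is stated and proved in Section~\ref{sec.boa}. Section~\ref{sec.discuss} comments on the role of the assumptions.

\section{The heteroclinic contour}\label{sec.contour}

\subsection{The split function}

Let $f$ be of class $C^2$ in $(x,\alpha)$ and consider
\begin{equation}\label{2d}
\dot x=f(x,\alpha),\qquad x\in(\R/2\pi\Z)\times\R,\quad \alpha\in\R.
\end{equation}
We assume the configuration of \cite[Theorem~4.1 and Figure~7]{MMP}, shown in Figure~\ref{f.contour}.
\begin{description}
\item[I] For all small $\alpha$ there are hyperbolic saddles $S_1,S_2$ and orbits $\Gamma^-,\Gamma^+$ going from $S_1$ to $S_2$, all varying continuously with $\alpha$. The simple closed curve $C_\alpha=\overline{\Gamma^-\cup\Gamma^+}$ is noncontractible.
\item[II] For $\alpha=0$ there is an orbit $\Gamma_0$ going from $S_2$ to $S_1$, and the loop $L^-=\overline{\Gamma_0\cup\Gamma^-}$ is contractible.
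\end{description}
The loop $L^+=\overline{\Gamma_0\cup\Gamma^+}$ is then noncontractible, because it differs from $L^-$ by the cycle $C_0$. Put $\Gamma=L^-\cup L^+$. Let $\lambda_i^s<0<\lambda_i^u$ be the eigenvalues of $Df(S_i,0)$, and let
$$
\sigma_i=|\lambda_i^s|/\lambda_i^u,\qquad \sigma=\sigma_1\sigma_2 .
$$

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth]
\draw[dashed] (-4,-.7)--(-4,2.7) (4,-.7)--(4,2.7);
\draw[thick] (-4,0)--(4,0);
\draw[thick] (2,0) arc (0:180:2);
\draw[thick,->] (-.1,0)--(.1,0) node[below]{$\Gamma^-$};
\draw[thick,->] (-3.1,0)--(-3.3,0) node[below]{$\Gamma^+$};
\draw[thick,->] (3.4,0)--(3.2,0) node[below]{$\Gamma^+$};
\draw[thick,->] (40:2) arc (40:45:2) node[above right]{$\Gamma_0$};
\draw[gray] (-2.55,-.55) rectangle (-1.45,.55) (1.45,-.55) rectangle (2.55,.55);
\node at (-2.8,.75) {$B_1$};
\node at (2.8,.75) {$B_2$};
\fill (-2,0) circle (2pt) node[below]{$S_1$};
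\fill (2,0) circle (2pt) node[below]{$S_2$};
\draw[->] (0,2.4) node[above]{$\Sigma$} --(0,1.5) node[below]{$\xi$};
\end{tikzpicture}
\caption{The contour $\Gamma$. The dashed lines are identified.}
\label{f.contour}
\end{figure}

Besides smooth dependence of solutions on initial data and parameters, we use two textbook facts.
\begin{itemize}
\item \emph{The stable manifold theorem} (see \cite{SSTC}). In a $C^r$ family, $2\le r<\infty$, the local stable and unstable manifolds of a hyperbolic saddle are graphs of functions that are $C^r$ jointly in the phase variable and the parameter.
\item \emph{Liouville's formula.} The Jacobian of the time-$T$ map equals $\exp\int_0^T\dv f\,dt$, where the integral is taken along the trajectory.
\end{itemize}

Fix a short segment $\Sigma$, transverse to the flow, that meets $\Gamma$ at a single point $p\in\Gamma_0$. For small $\alpha$, the orbit $\Gamma_0$ splits into a stable separatrix of $S_1$ and an unstable separatrix of $S_2$. Followed from their saddles, they first meet $\Sigma$ at points $p^s$ and $p^u$ near $p$. Let $\xi$ be the signed distance along $\Sigma$ from $p^s$, counted positive on the side of the stable separatrix on which $\Gamma^-$ leaves $S_1$. Let $b(\alpha)$ be the coordinate of $p^u$, so that $b(0)=0$. For $\sigma\ne1$ the split function is
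\begin{equation}\label{split}
\beta(\alpha)=\sgn(\sigma-1)\,b(\alpha).
\end{equation}
The sign is discussed in Remark~\ref{rem.sign}.

\subsection{The weighted divergence}

Suppose that $h(x,\alpha)$ is $C^2$ and that $\{h=0\}$ is an invariant curve on which $\nabla h\neq0$. Then $\dot h=\nabla h\cdot f$ is a $C^1$ function vanishing on this curve. Hence
\begin{equation}\label{cofactor}
\dot h=g_h\,h
\end{equation}
with $g_h$ continuous in $(x,\alpha)$. Differentiating \eqref{cofactor} at a saddle $S$ on the curve gives $\nabla h\,Df=g_h(S)\nabla h$. Thus \emph{$g_h(S)$ is the eigenvalue transverse to the curve.}

The circle $C_\alpha$ is covered by $W^u(S_1)$ and $W^s(S_2)$, so it is a $C^2$ curve with $C^2$ dependence on $\alpha$. It separates the cylinder. Patching local defining functions by a partition of unity, we get a $C^2$ function $H(x,\alpha)$ that vanishes exactly on $C_\alpha$, has $\nabla H\ne0$ there, and is positive on the side containing $\Sigma$. For \eqref{model} one can take $H=\rho$. At $\alpha=0$ we have $g_H(S_1)=\lambda_1^s$ and $g_H(S_2)=\lambda_2^u$. Define
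\begin{equation}\label{psi}
\psi=\dv f+(\nu-1)g_H,\qquad \nu=\sqrt{\sigma_2/\sigma_1}.
\end{equation}
In $\{H>0\}$ this is the divergence of $f$ with respect to the area weighted by $H^{\nu-1}$. At $\alpha=0$,
\begin{equation}\label{signs}
\begin{split}
\psi(S_1)&=\lambda_1^u+\nu\lambda_1^s=\lambda_1^u\,(1-\sqrt\sigma),\\
\psi(S_2)&=\lambda_2^s+\nu\lambda_2^u=\nu\lambda_2^u\,(1-\sqrt\sigma).
\end{split}
\end{equation}
Therefore \emph{$\psi$ has the sign of $1-\sigma$ at both saddles.}

\section{The boa constrictor bifurcation}\label{sec.boa}

\begin{thm}[cf.~{\cite[Theorem~4.1]{MMP}}]\label{thm.boa}
Let the $C^2$ family \eqref{2d} satisfy {\bf I} and {\bf II}, and suppose that $\sigma\neq1$ and $\beta'(0)\ne0$. Let $U$ be a sufficiently small neighborhood of $\Gamma$. Then for all sufficiently small $\alpha\neq0$, exactly one periodic orbit $\mathcal P_\beta$ lies in $U$. It is a hyperbolic limit cycle, stable if $\sigma>1$ and unstable if $\sigma<1$. It is contractible for $\beta>0$ and noncontractible for $\beta<0$, and it tends to $L^\mp$ as $\beta\to\pm0$.
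\end{thm}

\begin{proof}
\emph{1. The return map exists.} Near each saddle take $C^2$ coordinates $(u,v)$ in which the unstable manifold is the $u$-axis and the stable manifold is the $v$-axis. After rescaling them, we may assume that the boxes $B_i=\{|u|,|v|\le1\}$ are small, are disjoint from each other and from $\Sigma$, and at $\alpha=0$ meet $\Gamma$ only along the axes. By \eqref{cofactor} and \eqref{signs}, we may also assume that in both boxes, for small $\alpha$,
\begin{equation}\label{box}
m\le \dot u/u\le M,\qquad \dot v/v\le-m,\qquad \sgn(1-\sigma)\,\psi\ge m
\end{equation}
with some constants $m,M>0$. A trajectory entering a box at $(u_0,\pm1)$, $0<|u_0|<1$, stays in its quadrant and satisfies
$$
|u_0|e^{mt}\le|u|\le|u_0|e^{Mt},\qquad |v|\le e^{-mt}.
$$
So it leaves through the side $u=\sgn u_0$. As $u_0\to0$, uniformly in $\alpha$, its passage time tends to infinity and its path tends to the two half-axes bounding the quadrant.

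Outside the boxes, $\Gamma$ consists of three compact regular arcs, along which continuous dependence applies. Hence, for small $\alpha$ and small $\xi\ne0$, the trajectory $x(t)$ starting at $\xi\in\Sigma$ passes through $B_1$, follows $\Gamma^-$ if $\xi>0$ or $\Gamma^+$ if $\xi<0$, and enters $B_2$. It cannot meet the invariant circle $C_\alpha$, so it leaves $B_2$ on the side of $\Gamma_0$. It then returns to $\Sigma$ at a point $P(\xi)$, at a time $T(\xi)$. The time spent outside the boxes is bounded independently of $\xi$ and $\alpha$, and
\begin{equation}\label{limits}
P(\xi)\to b(\alpha),\qquad T(\xi)\to\infty\qquad\text{as }\xi\to0,
\end{equation}
uniformly in $\alpha$. We make $P$ continuous by setting $P(0)=b(\alpha)$.

\medskip
\emph{2. Its derivative.} Let $e$ be the unit vector along $\Sigma$ in the direction of increasing $\xi$. For $\xi\ne0$, the linearized flow over the time $T$ sends $f(x(0))$ to $f(x(T))$, and $e$ to $P'e-T'f(x(T))$. By Liouville's formula,
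$$
P'(\xi)\;f(x(T))\wedge e=\bigl(f(x(0))\wedge e\bigr)\exp\int_0^T\dv f\,dt .
$$
Since $\int_0^Tg_H\,dt=\ln H(x(T))-\ln H(x(0))$, this can be rewritten as
\begin{equation}\label{derivative}
P'(\xi)=\frac{w(x(0))}{w(x(T))}\,\exp\int_0^T\psi\,dt,\qquad w=H^{\nu-1}|f\wedge e| .
\end{equation}
On $\Sigma$, the function $w$ is bounded away from $0$ and $\infty$. The integrand $\psi$ is bounded near $\Gamma$, and it obeys \eqref{box} for all but a bounded amount of time. So, by \eqref{limits}, the integral tends to $\sgn(1-\sigma)\cdot\infty$ as $\xi\to0$, uniformly in $\alpha$. Thus there is $\xi_0>0$ such that for $0<|\xi|\le\xi_0$ and all small $\alpha$,
\begin{equation}\label{slope}
0<P'(\xi)\le\tfrac12\quad\text{if }\sigma>1,\qquad\qquad P'(\xi)\ge2\quad\text{if }\sigma<1 .
\end{equation}

\medskip
\emph{3. The limit cycle.} The function $\sgn(\sigma-1)\,(P(\xi)-\xi)$ is continuous on $[-\xi_0,\xi_0]$. It equals $\beta$ at $\xi=0$, and by \eqref{slope} its derivative is at most $-1/2$ elsewhere. Since $\beta'(0)\ne0$, we have $0<|\beta|<\xi_0/2$ for small $\alpha\ne0$. So this function has exactly one zero $\bar\xi$, and
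$$
0<\bar\xi/\beta\le2 .
$$
The orbit $\mathcal P_\beta$ through $\bar\xi$ is periodic with multiplier $P'(\bar\xi)$, so \eqref{slope} gives its hyperbolicity and stability type. As $\beta\to\pm0$ we have $\bar\xi\to\pm0$, and by Step~1 the closed curve $\mathcal P_\beta$ converges to the loop $L^\mp$ traversed once. For small $\alpha$ it therefore lies in $U$ and is homotopic to that loop.

\medskip
\emph{4. There is no other.} Let $E$ be the union of the entrance sides $|v|=1$ of $B_1$ and the exit sides $|u|=1$ of $B_2$. At $\alpha=0$, every orbit in $\Gamma$ visits the interior of a box, and $E\cap\Gamma$ consists of two points of $\Gamma_0$. By compactness and continuous dependence, for small $U$ and $\alpha$, every orbit meeting $U$ visits a box, every orbit meeting $E\cap U$ crosses $\Sigma$, and $\Sigma\cap U\subset[-\xi_0,\xi_0]$.

Take a periodic orbit in $U$. It visits a box, and by \eqref{box} it must both enter and leave that box. So it meets $E$, and hence $\Sigma$. Its points on $\Sigma$ form a finite subset of $\{0<|\xi|\le\xi_0\}$, which $P$ maps into itself. Since $P$ is strictly increasing, each of these points is fixed. The orbit is therefore $\mathcal P_\beta$.
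\end{proof}

\begin{rem}\label{rem.sign}
The statement in \cite{MMP} asks for a suitably defined split function, and the proof there uses $b$. For $\sigma>1$ this agrees with \eqref{split}. For $\sigma<1$, Step~3 shows that $\bar\xi$ and $b$ have opposite signs, so the contractible cycle occurs for $b<0$. The sign in \eqref{split} makes the conclusion correct in both cases. The value $\alpha=0$ has to be excluded, since then the only fixed point of $P$ is $\xi=0$, and Step~4 shows that $U$ contains no periodic orbit.
\end{rem}

\begin{rem}\label{rem.critical}
Formula \eqref{derivative} also gives a criterion in the critical case, which the theorem does not cover. Suppose that $f$ is $C^3$ and that $\sigma_1(\alpha)\sigma_2(\alpha)=1$ for all small $\alpha$. Take $H$ of class $C^3$, and use the saddle numbers at $\alpha$ to define $\nu$ in \eqref{psi}. Then $\psi$ is $C^1$ and vanishes at both saddles. In place of the last inequality in \eqref{box}, we have $|\psi|\le A(|u|+|v|)$ for some constant $A$. A passage through $\{|u|,|v|\le r\}$ thus contributes at most $2Ar/m$ to $\int|\psi|\,dt$, while the rest of the integral converges by continuous dependence. Letting $r\to0$, we obtain
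$$
\lim_{\xi\to\pm0,\ \alpha\to0}\ln P'(\xi)=\kappa^\mp,\qquad
\kappa^\pm:=\int_{\Gamma_0}\psi\,dt+\int_{\Gamma^\pm}\psi\,dt .
$$
If $b'(0)\ne0$ and both $\kappa^\pm$ are negative, Steps~3 and~4 apply with different constants and give the conclusion for $\sigma>1$, with $\beta=b$. If both are positive, they give the conclusion for $\sigma<1$, with $\beta=-b$. For earlier integral criteria for critical polycycles, see \cite{GMM}.

For \eqref{model} we have $\nu=1$, and $\psi=\dv f$ vanishes on $\rho=0$. So whenever $\Gamma_0$ exists, $\kappa^+=\kappa^-=\int_{\Gamma_0}\dv f\,dt$. We do not determine the sign of this integral.
\end{rem}

\section{Discussion}\label{sec.discuss}

The saddle numbers enter the proof of Theorem~\ref{thm.boa} only through the two lines of \eqref{signs}. The constants $m$ and $M$ in Step~1 need not be close to the eigenvalues, since that step only shows that trajectories come back. This is why resonances play no role and two derivatives of $f$ suffice. Any exponent $\nu$ strictly between $1/\sigma_1$ and $\sigma_2$ would serve, and such an exponent exists exactly when $\sigma\ne1$. The persistence of $\Gamma^\pm$ is what provides the function $H$, and it cannot be dropped. If these connections are also allowed to break and $\sigma_1,\sigma_2$ lie on opposite sides of $1$, two limit cycles can be born from a single loop \cite{Rey, KH}.

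\end{document}
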